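\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand\cB{{\mathcal B}}
\newcommand\cD{{\mathcal D}}
\newcommand\cE{{\mathcal E}}
\newcommand\cF{{\mathcal F}}
\newcommand\cI{{\mathcal I}}
\newcommand\cJ{{\mathcal J}}
\newcommand\cL{{\mathcal L}}
\newcommand\cN{{\mathcal N}}
\newcommand\cP{{\mathcal P}}
\newcommand\cR{{\mathcal R}}
\newcommand\cS{{\mathcal S}}
\newcommand\cT{{\mathcal T}}
\newcommand\cZ{{\mathcal Z}}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Monotone Boolean functions with many reasons]{Tight bounds for identifying a monotone Boolean function with many ``reasons''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f(n,k)$ be the number of adaptive queries needed to identify a monotone Boolean function of $n$ variables that is known to have exactly $k$ minimal true sets. Gerbner et al.\ found the asymptotics of $f(n,k)$ for fixed $k$. We let $k$ grow up to its largest possible value $W=\binom{n}{\lfloor n/2\rfloor}$. We prove that $f(n,k)=(1+o(1))(W+k)$ whenever $Wn^{-3/2}\le k\le W-\lfloor n/2\rfloor$, and that $f(n,k)$ falls by a factor of $2+o(1)$ at the next value of $k$. The upper bound is attained by an algorithm that is not told $k$, and we show that no such algorithm always finishes in $W+k+o(W/n)$ queries. It follows that $f(n,k)$ is asymptotically $k$ plus the largest number of minimal covers of $k-1$ sets, uniformly for $3\le k\le W-\lfloor n/2\rfloor$. This interval cannot be extended at either end.
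\end{abstract}

\maketitle

\section{Introduction}

Let $[n]=\{1,\ldots,n\}$. A \textit{Boolean function} of $n$ variables labels each subset of $[n]$ as \textit{true} or \textit{false}, and it is \textit{monotone} if supersets of true sets are true. A monotone function is determined by the family $\cS$ of its minimal true sets, its ``reasons'' to be true. The family $\cS$ can be any \textit{antichain}, that is, any family in which no member contains another. By Sperner's theorem $|\cS|$ is at most
\[W=W_n:=\binom{n}{\lfloor n/2\rfloor}.\]

In the \textit{identification} problem $\cS$ is hidden. A query names a set, and the answer is YES if this set is true and NO if it is false. All algorithms in this paper are deterministic and \textit{adaptive}, so a query may depend on the earlier answers. Only the queries are counted. The lower bound of Korobkov \cite{Koro} and the algorithm of Hansel \cite{H} show that the optimal number of queries in the worst case is
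\[H(n):=\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}=(2+o(1))W.\]
Gainanov \cite{Gai} gave an algorithm that is faster when $\cS$ is small. For a function with $k$ minimal true sets and $\ell$ maximal false sets it uses at most $\ell+kn+1$ queries, see also Kurz \cite{Kurz}.

Gerbner, Imolay, Katona, Nagy, Nagy, Patk\'os, Stadler and Z\'olomy \cite{G} asked how much it helps to know that $|\cS|=k$. Following them, we write $f(n,k)$ for the optimal worst case number of queries under this promise. A \textit{cover} of a family $\cF$ is a set meeting all its members. Let $MC(\cF)$ be the family of inclusion-minimal covers of $\cF$, and let $g(n,m)$ be the maximum of $|MC(\cF)|$ over all families $\cF$ of $m$ subsets of $[n]$. It is proved in \cite{G} that
\begin{equation}\label{old}
f(n,k)\le \sum_{m=1}^{k-1}g(n,m)+kn,
\end{equation}
that $f(n,2)=2n$ for $n\ge12$, and that for every fixed $k\ge 3$ both $f(n,k)$ and $g(n,k-1)$ equal $(1+o(1))(\frac n{k-1})^{k-1}$. The lower bound there hides one member of $\cS$ among the complements of the minimal covers of the other members, an idea that is also used by Angluin \cite{A}.

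Here we determine how far \eqref{old} can be improved, asymptotically, and for which $k$ minimal covers govern the problem. The earlier methods leave a factor of two open for almost all values of $k$. If $k=cW$ with $0<c<1$, then the term $kn$ is much too large, and the best upper bound we know of in the literature is Hansel's. On the other hand, hiding sets among the complements of minimal covers cannot force more than $W$ queries. We show that the answer is $(1+c+o(1))W$.

\subsection{Results}

We begin with algorithms that are not told the size of $\cS$. Let $\rho(n)$ be the smallest integer for which some algorithm identifies every antichain $\cS\subseteq 2^{[n]}$ with at most $W+|\cS|+\rho(n)$ queries.

\begin{theorem}\label{unknown}
We have
\[(1-o(1))\frac Wn\le \rho(n)\le O\left(\frac W{n^{1/8}}\right).\]
\end{theorem}

So beyond a common cost of $(1+o(1))W$, each reason costs one query instead of $n$, while an error term of the form $Wn^{-O(1)}$ cannot be avoided. We do not know the correct exponent of $n$.

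Our main lower bound says that, in a wide range, being told $k$ gives no asymptotic improvement on this algorithm.

\begin{theorem}\label{dense}
If $Wn^{-3/2}\le k\le W-\lfloor n/2\rfloor$, then
\[W+k-O\left(\frac W{n^{1/2}}\right)\le f(n,k)\le W+k+O\left(\frac W{n^{1/8}}\right).\]
\end{theorem}

The upper end of this range is exact. At that point knowing $k$ saves at most $\lfloor n/2\rfloor+1$ queries compared to Hansel's algorithm. With one more reason, it saves about half of all the queries.

\begin{proposition}\label{top}
Let $n$ be large enough. Then
\[f(n,W-\lfloor n/2\rfloor)\ge H(n)-\lfloor n/2\rfloor-1,\]
while $W-1\le f(n,k)\le W+n/2$ for $W-\lfloor n/2\rfloor<k<W$.
\end{proposition}

The remaining value $k=W$ is trivial, as there are at most two antichains of this size. Combining Theorem \ref{dense} with the arguments of \cite{Gai,G} for smaller $k$, we obtain a single formula that extends the asymptotics of \cite{G}.

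\begin{theorem}\label{all}
Uniformly for $3\le k\le W-\lfloor n/2\rfloor$, we have
\[f(n,k)=\bigl(1+O(n^{-1/8})\bigr)\bigl(g(n,k-1)+k\bigr).\]
The ratio $f(n,k)/(g(n,k-1)+k)$ tends to $2$ for $k=2$, and it tends to $1/2$ for $W-\lfloor n/2\rfloor<k<W$.
\end{theorem}

Notation: We assume throughout that $n$ is large enough, and all implied constants are absolute. We put $t=\lfloor n/2\rfloor$ and $r=\lceil n/2\rceil$, and $\cL_j$ denotes the family of $j$-element subsets of $[n]$. We often use $W=\Theta(2^n/\sqrt n)$. A set is \textit{true for} a family $\cF$ if it contains a member of $\cF$, and \textit{false for} $\cF$ otherwise. The maximal false sets for $\cF$ are the complements of the members of $MC(\cF)$.

\medskip

\textbf{Organization and terminology.} Section 2 contains the proof of Theorem \ref{unknown}. The results on $f(n,k)$ are proved in Section 3.

As in \cite{G}, the queries are chosen by \textit{Questioner} and answered by the \textit{Adversary}. At any moment, a set is \textit{known true} if it contains a set answered YES, and \textit{known false} if it is contained in a set answered NO. All other sets are \textit{undetermined}. When $k$ is unknown, either answer to an undetermined set is consistent with the earlier answers, and the game ends exactly when no undetermined set is left. When $k$ is known, the Adversary has to keep some antichain of size $k$ consistent with the answers, and the game ends when only one is left.

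\section{The case of unknown $k$}

Two sets $A$ and $A\cup\{i\}$ with $i\notin A$ are \textit{neighbors}, and they form an \textit{edge} of \textit{direction} $i$. Given a family $\cR$ and $A\in\cR$, let $\deg^+(A)$ and $\deg^-(A)$ be the number of larger and smaller neighbors of $A$ in $\cR$, and let $\deg(A)$ be their sum. With $e(\cR)$ denoting the number of edges inside $\cR$, we measure the progress of Questioner by
\[\psi(\cR):=\sum_{A\in\cR}\left(1-\frac{\deg(A)}n\right)=|\cR|-\frac{2e(\cR)}n.\]
Thus $n\psi(\cR)$ is the number of edges with exactly one end in $\cR$. The next lemma is a standard count of maximal chains, cf.\ O'Neil \cite{ON}.

\begin{lemma}\label{boundary}
If $\cR$ is the family of undetermined sets at some moment, then $\psi(\cR)\le(1+1/n)W$.
\end{lemma}

\begin{proof}
The members of $\cR$ on a maximal chain are consecutive, so the chain uses at most two edges with exactly one end in $\cR$. An edge between $\cL_j$ and $\cL_{j+1}$ lies on a uniformly random maximal chain with probability $1/(n\binom{n-1}{j})\ge 1/(rW)$. Hence $n\psi(\cR)\le 2rW\le (n+1)W$.
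\end{proof}

Put $\eps=n^{-1/8}$ and $D=n^{5/8}$. We call a family $\cR$ \textit{thin} if every $A\in\cR$ satisfies
\[\bigl||A|-n/2\bigr|\le\eps n\qquad\text{and}\qquad \min\{\deg^+(A),\deg^-(A)\}<D.\]
Subfamilies of thin families are thin. As $D\le\eps n$, in a thin family we have
\begin{equation}\label{maxdeg}
\deg(A)\le(1/2+2\eps)n.
\end{equation}
Deleting $A$ changes $\psi$ by $2\deg(A)/n-1\le4\eps$. Therefore
\begin{equation}\label{delete}
\psi(\cP')\le\psi(\cP)+4\eps|\cP\setminus\cP'|\qquad\text{if $\cP$ is thin and $\cP'\subseteq\cP$.}
\end{equation}

The following lemma is the main step of the algorithm. The difficulty is that a YES answer may be spent on a set that later turns out not to be minimal. We arrange that every true set responsible for such a loss determines many more sets than the number of queries it wastes.

\begin{lemma}\label{step}
Suppose that the family $\cR$ of undetermined sets is thin and non-empty. Then Questioner can reach a position whose family of undetermined sets is some $\cR'\subsetneq\cR$, using at most
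\[\psi(\cR)-\psi(\cR')+|\cS\cap(\cR\setminus\cR')|+20\eps|\cR\setminus\cR'|\]
queries.
\end{lemma}

\begin{proof}
All degrees in this proof refer to the family $\cR$. If some $A\in\cR$ has $\deg(A)<2D$, then Questioner asks $A$ and nothing else. We have $\psi(\cR\setminus\{A\})\le\psi(\cR)-1+4\eps$, so \eqref{delete} gives $1\le\psi(\cR)-\psi(\cR')+4\eps|\cR\setminus\cR'|$, as needed.

From now on all degrees are at least $2D$. Every $A\in\cR$ is then either \textit{low}, meaning $\deg^-(A)<D<\deg^+(A)$, or \textit{high}, meaning $\deg^+(A)<D<\deg^-(A)$.

\medskip

\textbf{Choosing the sets to work on.}

\smallskip

Let $d=\lceil n^{1/4}\rceil$ and $s=\lceil n^{7/8}\rceil$. For disjoint $X,Y\subseteq[n]$ with $|X|=d$ and $|Y|=s$, let
\[\cF=\{A\in\cR: A\cap Y=\emptyset\}.\]
An \textit{$X$-edge} is an edge inside $\cR$ with direction in $X$, and $\deg_X(A)$ is the number of $X$-edges at $A$. We define $\deg_Y(A)$ in the same way. An $X$-edge with one end in $\cF$ has both ends in $\cF$. Call a set $A\in\cF$ \textit{exceptional} if
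\begin{itemize}
\item $A$ is high and it is the smaller end of an $X$-edge, or
\item $A$ is low and it is the larger end of an $X$-edge, or
\item $A$ is low and $\deg_Y(A)<\sqrt n/2$.
\end{itemize}
Let $\cE$ be the family of exceptional sets, and let
\[\eta(A)=\left|\frac{\deg_X(A)}d-\frac{\deg(A)}n\right|.\]
We claim that $X$ and $Y$ can be chosen so that
\begin{equation}\label{choice}
|\cE|+\sum_{A\in\cF}\eta(A)<9\eps|\cF|.
\end{equation}

Choose the pair $(X,Y)$ uniformly at random. Fix $A\in\cR$ and condition on $A\in\cF$, an event of positive probability. Then $Y$ is a uniform $s$-subset of $[n]\setminus A$, and given $Y$, the set $X$ is a uniform $d$-subset of $[n]\setminus Y$.

Given $Y$, the variable $\deg_X(A)$ is hypergeometric. The mean of $\deg_X(A)/d$ is $(\deg(A)-\deg_Y(A))/(n-s)$, which is within $s/n\le2\eps$ of $\deg(A)/n$. Its standard deviation is at most $d^{-1/2}\le\eps$. So the conditional expectation of $\eta(A)$ is at most $3\eps$.

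The set $A$ is exceptional for one of the first two reasons only if $X$ contains one of fewer than $D$ given elements. This has probability at most $Dd/(n-s)\le4\eps$. If $A$ is low, then $\deg_Y(A)$ is hypergeometric with mean $\mu\ge sD/n\ge\sqrt n$ and variance at most $\mu$. By Chebyshev's inequality the third reason applies with probability at most $4/\mu\le\eps$.

Summing over $A\in\cR$, the expectation of the left side of \eqref{choice} is at most $8\eps\,\mathbb E|\cF|$. Since $\mathbb E|\cF|>0$, the claim follows. Questioner fixes $X$ and $Y$ satisfying \eqref{choice}. In particular, $\cF\ne\emptyset$.

\medskip

\textbf{The queries.}

\smallskip

Divide $\cF\setminus\cE$ into \textit{fibers} according to the value of $A\setminus X$. Questioner first asks the members of $\cE$. Then he takes the fibers one by one, in non-decreasing order of $|A\setminus X|$. In each fiber he asks the high sets first and the low sets afterwards. Any set that is already determined at its turn is skipped. At the end we have $\cF\subseteq\cR\setminus\cR'$.

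Let $\cI$ consist of the non-exceptional low sets that were asked and the non-exceptional high sets that were answered NO. Let $\cJ$ consist of the non-exceptional high sets that were answered YES but are not in $\cS$. The number of queries is at most
\begin{equation}\label{count}
|\cE|+|\cI|+|\cJ|+|\cS\cap\cF|.
\end{equation}

\medskip

\textbf{The size of $\cI$.}

\smallskip

No $X$-edge lies inside $\cI$. Indeed, its two ends would be in the same fiber, and as they are not exceptional, the smaller end would be low and the larger end high. So the larger end would be answered NO first, and the smaller end would be skipped.

It follows that $\sum_{A\in\cI}\deg_X(A)\le\sum_{A\in\cF\setminus\cI}\deg_X(A)$. Using the definition of $\eta$ and then \eqref{maxdeg}, we get
\begin{align*}
|\cI|-\sum_{A\in\cF}\left(1-\frac{\deg(A)}n\right)
&=\sum_{A\in\cI}\frac{\deg(A)}n-\sum_{A\in\cF\setminus\cI}\left(1-\frac{\deg(A)}n\right)\\
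&\le\sum_{A\in\cF\setminus\cI}\left(\frac{2\deg(A)}n-1\right)+\sum_{A\in\cF}\eta(A)\\
&\le4\eps|\cF|+\sum_{A\in\cF}\eta(A).
\end{align*}
Every edge between $\cF$ and $\cR\setminus\cF$ has its direction in $Y$, so there are at most $s|\cF|\le2\eps n|\cF|$ such edges. Hence
\[\sum_{A\in\cF}\left(1-\frac{\deg(A)}n\right)\le\psi(\cR)-\psi(\cR\setminus\cF)+2\eps|\cF|.\]
By \eqref{delete} we also have $\psi(\cR')\le\psi(\cR\setminus\cF)+4\eps|\cR\setminus\cR'|$. Together with \eqref{choice}, these inequalities yield
\begin{equation}\label{sizeI}
|\cE|+|\cI|\le\psi(\cR)-\psi(\cR')+19\eps|\cR\setminus\cR'|.
\end{equation}

\medskip

\textbf{The size of $\cJ$.}

\smallskip

Let $A\in\cJ$. As $A$ is true but not minimal, $B=A\setminus\{i\}$ is true for some $i\in A$. When $A$ was asked, $B$ was undetermined: it was not known false because it is true, and it was not known true because $A$ was not skipped. So $B\in\cF\setminus\cE$, and the fiber of $B$ was not yet finished. By the order of the fibers this forces $i\in X$. Being the smaller end of an $X$-edge, the non-exceptional set $B$ is low. Hence $|\cJ|\le dy$, where $y$ is the number of true low sets in $\cF\setminus\cE$.

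Each of these $y$ sets $B$ is known true at the end, and it has at least $\sqrt n/2$ neighbors $B\cup\{j\}\in\cR$ with $j\in Y$. These neighbors belong to $\cR\setminus\cR'$. They are different for different sets $B$, since $B$ is recovered by removing the element of $Y$. Thus $y\sqrt n/2\le|\cR\setminus\cR'|$, and
\[|\cJ|\le\frac{2d}{\sqrt n}|\cR\setminus\cR'|\le\eps|\cR\setminus\cR'|.\]
Substituting this and \eqref{sizeI} into \eqref{count} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unknown}] We treat the two inequalities separately.

\medskip

\textbf{Upper bound.}

\smallskip

Questioner first asks all sets $A$ with $||A|-n/2|>\eps n$. By Chebyshev's inequality there are at most $2^n/(4\eps^2n)=O(\eps W)$ of them. Next, as long as some undetermined set has at least $D$ larger and at least $D$ smaller undetermined neighbors, he asks such a set. (A similar removal of vertices of large degree underlies the container method of Kleitman and Winston \cite{KW}.) Either answer determines at least $D$ new sets, so this takes at most $2^n/D=O(\eps W)$ queries.

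The family $\cR_0$ of undetermined sets is now thin. By \eqref{maxdeg} and Lemma \ref{boundary},
\[(1/2-2\eps)|\cR_0|\le\psi(\cR_0)\le(1+1/n)W,\]
so $|\cR_0|\le3W$. Questioner applies Lemma \ref{step} until no undetermined set is left. The bounds telescope, so he uses at most
\[\psi(\cR_0)+|\cS|+20\eps|\cR_0|\le W+|\cS|+O(\eps W)\]
further queries.

\medskip

\textbf{Lower bound.}

\smallskip

We may assume that Questioner asks only undetermined sets. Call a $(t+1)$-set \textit{pending} if it has been answered YES and none of its $t$-subsets has been answered YES. The Adversary follows these rules.
\begin{itemize}
\item Sets of size less than $t$ get NO, and sets of size more than $t+1$ get YES.
\item A $(t+1)$-set gets NO if and only if all its $t$-subsets are known false.
\item A $t$-set gets YES if and only if it lies in at least two pending sets.
\end{itemize}
Under these rules a $t$-set becomes determined only by being asked, so all $W$ of them are asked. Every member of the final antichain $\cS$ is asked as well.

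Let $y$ be the number of $t$-sets answered YES and $z$ the number of $(t+1)$-sets answered NO. Let $p$ be the number of sets pending at the end, and let $q$ be the number of members of $\cS$ of size more than $t+1$. Then $|\cS|=y+p+q$. Each YES answer to a $t$-set makes at least two sets stop pending for good. So the number of queries is at least
\begin{equation}\label{excess}
W+(p+2y+z)+q=W+|\cS|+y+z.
\end{equation}
Every $(t+1)$-set is answered NO, or contains a $t$-set answered YES, or is pending at the end. Hence
\begin{equation}\label{upperlevel}
\binom n{t+1}\le z+ry+p.
\end{equation}

We bound $p$ by a rank argument of the kind used for weak saturation, see Kalai \cite{Kal}. For a set $P$ that is pending at the end, let $\lambda(P)$ be its $t$-subset that was asked last. Since $P$ got YES, it was asked before $\lambda(P)$. Since $\lambda(P)$ got NO, the set $P$ was the only pending superset of $\lambda(P)$ at that moment. List these sets as $P_1,\ldots,P_p$ in the order in which the sets $\lambda(P_i)$ were asked. If $j<i$, then $P_j$ was pending when $\lambda(P_i)$ was asked, so $\lambda(P_i)\not\subseteq P_j$.

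Consider the inclusion matrix over $\mathbb F_2$ with rows indexed by $\cL_t$ and columns by $\cL_{t+1}$. We have found a triangular $p\times p$ submatrix with ones on the diagonal. On the other hand, if $n\notin P$, then the column of $P$ is the sum of the columns of the sets $(P\setminus\{x\})\cup\{n\}$ with $x\in P$. So the columns of the sets containing $n$ span all columns, and $p\le\binom{n-1}t$. Now \eqref{upperlevel} gives
\[y+z\ge\frac1r\binom{n-1}{t+1}=(1-o(1))\frac Wn,\]
and \eqref{excess} completes the proof.
\end{proof}

\section{The case of known $k$}

We will use the following simple fact.
\begin{itemize}
\item[$(*)$] If $0<\ell<N$, then finding an unknown $\ell$-subset of an $N$-set by asking about single elements takes $N-1$ queries in the worst case.
\end{itemize}
Indeed, for the first $N-2$ queries the Adversary can answer so that the unasked elements still include both a member and a non-member. The next lemma is a general form of the lower bound argument in \cite{G}.

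\begin{lemma}\label{hide}
Let $\cF$ be a family with fewer than $k$ members.
\begin{itemize}
\item[(i)] Let $\cZ$ be a family of maximal false sets for $\cF$ such that $\cF\cup\cZ$ is an antichain with more than $k$ members. Then $|\cZ|-1$ queries are needed to identify $\cS$, even if it is known that $|\cS|=k$ and $\cF\subseteq\cS\subseteq\cF\cup\cZ$.
\item[(ii)] If $|MC(\cF)|-n|\cF|>k$, then $f(n,k)\ge|MC(\cF)|-n|\cF|-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Adding a maximal false set $Z$ to $\cF$ changes the answer to $Z$ only. So in (i) the answers outside $\cZ$ are known in advance, and $(*)$ applies.

For (ii) we may replace $\cF$ by the antichain of its minimal members. A maximal false set that lies in some $F\in\cF$ is obtained from $F$ by deleting one element, so there are at most $n|\cF|$ such sets. Apply (i) to the family $\cZ$ of all other maximal false sets.
\end{proof}

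We also need the usual probabilistic bound for covering problems, see \cite{ES}.

\begin{lemma}\label{cover}
For $a\in\{1,2\}$ there is a family $\cT_a\subseteq\cL_{r+1-a}$ with $|\cT_a|=O(Wn^{-a}\log n)$ such that every set of size more than $r$ is true for $\cT_a$. Moreover, $|MC(\cT_2)|\ge W-O(Wn^{-1}\log n)$.
\end{lemma}

\begin{proof}
Let $N=\binom{r+1}a$. Take each member of $\cL_{r+1-a}$ independently with probability $(\ln N)/N$. Then, for every $(r+1)$-set that contains no chosen set, add one of its subsets from $\cL_{r+1-a}$. The expected size of the resulting family is at most $W(1+\ln N)/N$, which gives the first statement. At most $n|\cT_2|$ members of $\cL_r$ are true for $\cT_2$, and all the others are maximal false sets.
\end{proof}

To get beyond $W$ queries, the Adversary has to make Questioner check almost all minimal true sets as well as almost all maximal false sets. He does this by answering according to an antichain that is slightly too large, and postponing the decision on how to correct its size.

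\begin{proof}[Proof of Theorem \ref{dense}]
The upper bound follows from Theorem \ref{unknown}. If $Wn^{-3/2}\le k<Wn^{-1/2}$, then Lemma \ref{hide}(ii) applies to $\cT_2$ and gives $f(n,k)\ge W-O(Wn^{-1}\log n)$, which is enough. So let $Wn^{-1/2}\le k\le W-t$.

\medskip

\textbf{The construction.}

\smallskip

Let $w(A)=|A\cap[t]|$. Starting from $\cT_1$, add the other members of $\cL_r$ in non-decreasing order of $w$, until we reach a family $\cB$ with $|\cB|=k+t$. Let $b$ be the value of $w$ on the last set added, and define the pairwise disjoint families
\[\cP=\cB\setminus\cT_1,\qquad\cN=\cL_r\setminus\cB,\qquad\cD=\{A\in\cL_{r-1}:w(A)\le b-2\}.\]
Each $A\in\cD$ has $t+1$ supersets in $\cL_r$. They have $w\le b-1$, so all of them are in $\cB$.

Any value of $w$ is taken by at most $W_tW_r=O(W/\sqrt n)$ members of $\cL_r$. As $w\le b$ on $\cP$, at least $k-O(W/\sqrt n)$ members of $\cL_r$ have $w\le b-2$. Each of these has $r$ subsets in $\cD$. Since $r/(t+1)\ge1-2/n$, double counting gives $|\cD|\ge k-O(W/\sqrt n)$. We also have $|\cP|+|\cN|=W-|\cT_1|$, so
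\begin{equation}\label{pools}
|\cP|+|\cN|+|\cD|\ge W+k-O(W/\sqrt n).
\end{equation}
We show that $f(n,k)\ge|\cP|+|\cN|+|\cD|-2t-3$.

\medskip

\textbf{The first phase.}

\smallskip

The Adversary answers according to $\cB$. There are two ways to turn $\cB$ into an antichain of size $k$.
\begin{itemize}
\item Delete any $t$ members of $\cP$. As $\cT_1$ is kept, this changes the answers to the deleted sets only.
\item Add a set $A\in\cD$ and delete its $t+1$ supersets. This changes the answer to $A$ only.
\end{itemize}
So while at least $t+1$ members of $\cP$ or at least two members of $\cD$ are unasked, at least two antichains of size $k$ are consistent with the answers, and the game goes on.

The phase ends at the first moment when at most $t+1$ members of $\cP$ and at most two members of $\cD$ are unasked. At the start $|\cP|>t+1$, and a query lowers these two counts by at most one. Hence at the end of the phase exactly $t+1$ members of $\cP$ or exactly two members of $\cD$ are unasked. In particular, all answers of the Adversary so far are legal.

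\medskip

\textbf{The second phase.}

\smallskip

Let $\cZ$ be the family of unasked members of $\cN$. The number of queries so far is at least $|\cP|+|\cN|+|\cD|-|\cZ|-t-3$, so we are done if $|\cZ|\le t$. Assume $|\cZ|>t$.

If $t+1$ members of $\cP$ are unasked, let $\cF$ be obtained from $\cB$ by deleting them, so that $|\cF|=k-1$. Otherwise let $\cF$ be obtained from $\cB$ by adding the two unasked members of $\cD$ and deleting their supersets in $\cL_r$. These two sets have at most one common superset in $\cL_r$, so $|\cF|$ is $k-t$ or $k-t+1$.

In both cases $\cF$ is consistent with all answers, and $k-t\le|\cF|<k$. All sets of size more than $r$ are true for $\cF$, and the members of $\cZ$ are false. Thus $\cZ$ consists of maximal false sets for $\cF$. No member of $\cF$ has more than $r$ elements, so $\cF\cup\cZ$ is an antichain, and it has more than $k$ members. As the members of $\cZ$ are unasked, every $\cS$ with $\cF\subseteq\cS\subseteq\cF\cup\cZ$ is consistent with the answers. By Lemma \ref{hide}(i) the Adversary can force $|\cZ|-1$ further queries. The total is then at least $|\cP|+|\cN|+|\cD|-t-4$, and \eqref{pools} completes the proof.
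\end{proof}

For Proposition \ref{top} we need a stability form of Sperner's theorem. Such statements are known from the study of the sizes of maximal antichains, see \cite{GKLRS}. We give a short proof, based on Lov\'asz's form of the Kruskal--Katona theorem \cite[Problem 13.31]{L}: if $x\ge j$ is real, then any $\binom xj$ distinct $j$-sets contain at least $\binom x{j-1}$ distinct $(j-1)$-sets.

\begin{lemma}\label{stab}
An antichain with more than $W-t$ members is contained in $\cL_t$ or in $\cL_r$.
\end{lemma}

\begin{proof}
Let $\cS$ be such an antichain, let $j$ be the largest size of its members, and write $|\cS\cap\cL_j|=\binom xj$ with $j\le x\le n$. Replacing these members by all their $(j-1)$-subsets gives an antichain again. By Sperner's theorem,
\begin{equation}\label{gain}
\gamma(x):=\binom x{j-1}-\binom xj=\binom x{j-1}\frac{2j-1-x}j<t.
\end{equation}
On $[j,2j-1)$ the function $\gamma$ is a product of positive linear functions, hence log-concave. So its minimum on a closed subinterval is attained at an endpoint. Note that $\gamma(j)=j-1$.

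Suppose $j>r$. Then $n<2j-1$ and $\gamma(j)\ge t$. If $j<n$, then also $\gamma(n)\ge\binom n2/(n-1)\ge t$. So $\gamma\ge t$ on $[j,n]$, contradicting \eqref{gain}. Applying this to the complements of the members as well, we get $\cS\subseteq\cL_t\cup\cL_r$.

It remains to exclude that $n$ is odd and $\cS$ meets both levels. Taking complements if necessary, we may assume $|\cS\cap\cL_r|\le W/2$. Now $j=r$ and $2j-1=n$. By log-concavity,
\[\binom{n-1/2}r\ge\sqrt{\binom{n-1}r\binom nr}=W\sqrt{t/n}\ge W/2,\]
so $x\le n-1/2$. But $\gamma(r)=t$ and $\gamma(n-1/2)\ge\binom{n-1}t/(2r)\ge t$, which again contradicts \eqref{gain}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{top}]
If at most $t$ members are deleted from $\cL_r$, then all sets of size more than $r$ stay true, because $r+1>t$.

Let $k=W-t$. The Adversary answers according to $\cL_r$. Deleting any $t$ members of $\cL_r$ gives an antichain of size $k$ and changes only the answers to these sets. Adding a set $A\in\cL_{r-1}$ and deleting its supersets gives an antichain of size $k$ and changes only the answer to $A$. After at most $|\cL_r|+|\cL_{r-1}|-t-2$ queries, at least $t+1$ members of $\cL_r$ or at least two members of $\cL_{r-1}$ are unasked, so the game is not over. Since $|\cL_r|+|\cL_{r-1}|=H(n)$, the first statement follows.

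Now let $W-t<k<W$. If the Adversary reveals that $\cS\subseteq\cL_r$, then the answers outside $\cL_r$ are known in advance, and $(*)$ gives $f(n,k)\ge W-1$. For the upper bound, Questioner asks any $t$ members of $\cL_t$. If $\cS\subseteq\cL_t$, then one of them gets YES, and otherwise all of them get NO by Lemma \ref{stab}. So he learns which level contains $\cS$, and he finishes by asking all but one of the sets on this level.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}] We distinguish two ranges of $k$.

\medskip

\textbf{The case $k\ge Wn^{-3/2}$.}

\smallskip

Minimal covers form an antichain, so $g(n,k-1)\le W$. We can extend $\cT_2$ to a family of $k-1$ sets by adding sets of size more than $r$, and this does not change its covers. Hence $g(n,k-1)=W-O(Wn^{-1}\log n)$ for all $Wn^{-3/2}\le k\le W$. The statements for this range now follow from Theorem \ref{dense} and Proposition \ref{top}.

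\medskip

\textbf{The case $k<Wn^{-3/2}$.}

\smallskip

For $k=2$ we have $g(n,1)=n$, while $f(n,2)=2n$ by \cite{G}. Let $k\ge3$. We first show that
\begin{equation}\label{glarge}
g(n,k-1)=\Omega(kn^{3/2}).
\end{equation}
It is enough to find a family with at most $k-1$ members and $\Omega(kn^{3/2})$ minimal covers. Indeed, we can then bring its size up to $k-1$ by adding some of its maximal false sets, and the others remain maximal false.

For $k=3$ take two disjoint $t$-sets. For $4\le k\le n$ take three disjoint $\lfloor n/3\rfloor$-sets. For $n<k\le2^{n/2}$ take $\lfloor n/3\rfloor$ disjoint triples. These families have $t^2$, $\lfloor n/3\rfloor^3$ and $3^{\lfloor n/3\rfloor}$ minimal covers, respectively. This is enough, in the last case because $3^{1/3}>2^{1/2}$.

If $k>2^{n/2}$, let $m\le n$ be the largest integer with $W_mm^{-3/2}\le k$. Then $t\le m<n$. Lemma \ref{cover}, applied on the ground set $[m]$, gives a family with fewer than $k$ members and at least $W_m/2$ minimal covers. By the maximality of $m$ we have $k<W_{m+1}(m+1)^{-3/2}\le2W_m(n/2)^{-3/2}$. This proves \eqref{glarge}.

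By \eqref{glarge}, Lemma \ref{hide}(ii) applies to a family attaining $g(n,k-1)$, so
\[f(n,k)\ge g(n,k-1)-kn.\]

For the upper bound we run Gainanov's algorithm \cite{Gai} and stop it when $k$ members have been found. Let $\cS'\subsetneq\cS$ be the family of members found so far. Questioner \textit{tries} the maximal false sets for $\cS'$ by asking them one after another, skipping those tried earlier. One of them contains a member of $\cS\setminus\cS'$, so he eventually gets a YES. He then goes through the elements of this set and discards each element whose removal leaves the current set true. This takes at most $n$ queries and produces a new member of $\cS$.

A try answered NO is false for $\cS$ and maximal false for the current $\cS'$. Therefore it is also maximal false for the family of the first $k-1$ members found. So there are at most $g(n,k-1)$ such tries, and
\[f(n,k)\le g(n,k-1)+k(n+1).\]
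By \eqref{glarge}, the two bounds give $f(n,k)=(1+O(n^{-1/2}))(g(n,k-1)+k)$ in this range.
\end{proof}

\end{document}
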